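# The Cost of Unknown Margins in Copula-Based Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula-based regression predicts a response by a weighted mean, with weights obtained by evaluating a copula density at estimated margins. We ask how well these weights can be estimated when the margins are arbitrary continuous distributions. For a fixed number of covariates and every copula density, the minimax risk in a truncated Hellinger loss is $M_n/n$, where $M_n$ is an explicit functional of Mumford–Shah type. This holds up to one logarithmic factor and an additive term due to the copula of the covariates, which is of order $1/n$ when they are independent. No smoothness or boundedness is assumed. The upper bound is attained by a rank-based, computationally expensive estimator, which also satisfies an oracle inequality under misspecification.

We apply this to Gaussian copulas with well-conditioned covariates, a Lipschitz quantile function of the response and latent noise level $\sigma\in[1/n,1/2]$. The minimax squared error of the regression function, truncated at $\sigma^2$, is $\sigma/n$ up to logarithms. With two covariates, the usual estimator based on empirical margins can have risk at least of order $\min(\sigma^2,1/n)$.

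## 1 Introduction

Consider a response $Y$ and covariates $\boldsymbol X=(X_1,\dots,X_d)$ with continuous distribution functions $F_0,\dots,F_d$ and copula density $c$. Write $\boldsymbol F(\boldsymbol x)=(F_1(x_1),\dots,F_d(x_d))$ and let $c_{\boldsymbol X}$ be the copula density of $\boldsymbol X$. Put $w=c/c_{\boldsymbol X}$, with $w=1$ where $c_{\boldsymbol X}=0$. The conditional law of $Y$ has density $w(F_0(\cdot),\boldsymbol F(\boldsymbol x))$ with respect to $F_0$. For integrable $Y$, the regression function is therefore

$$m(\boldsymbol x)=\int y\,w(F_0(y),\boldsymbol F(\boldsymbol x))\,dF_0(y).$$

Noh, El Ghouch and Bouezmarni (2013) estimated the weights by inserting empirical or kernel-smoothed margins into a fitted parametric copula. They proved root-$n$ asymptotic normality for a fixed smooth copula.

The premise of the method is that leaving the margins unspecified costs little. A limit theorem for a fixed smooth copula does not say how the cost depends on the copula, or whether it can be reduced. Two situations show why this matters.

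- If the covariates explain most of the response, the weights are sharply peaked, and an error of $n^{-1/2}$ in a margin may displace the peak entirely. One simulation design of Noh et al. already has a latent $R^2$ near $0.95$.
- If the copula density has jumps or poles, the Taylor expansion behind the limit theorem is unavailable.

We show that the unknown margins act like a certain number $M_n(c)$ of extra parameters, given by a variational formula. For fixed $d$, this number determines the minimax Hellinger risk of the weights at every copula density, up to a logarithm and the corresponding number for $c_{\boldsymbol X}$. As an application, we show that empirical margins can lose a power of $n$ in estimating $m$ itself. This happens under a correctly specified Gaussian copula whose noise level decreases polynomially with $n$.

It has long been known that the copula carries information about the margins (Bickel et al., 1993; Genest and Werker, 2002). The closest earlier work is Chen, Fan and Tsyrennikov (2006), who obtain efficient estimators of smooth functionals in a fixed regular model by sieve likelihood. There the gain over empirical margins is in the asymptotic variance. Efficiency for Gaussian copula parameters is treated by Klaassen and Wellner (1997) and Segers, van den Akker and Werker (2014). Cai and Zhang (2018) and Zhao (2026) give high-dimensional bounds for Gaussian copula regression. Singh and Póczos (2017) show that rank-based estimation of mutual information deteriorates near a singular correlation matrix. Misspecified copula regression is studied by Dette, Van Hecke and Volgushev (2014) and Dette and Dörr (2026). None of these works gives a finite-sample characterization for an arbitrary copula density.

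Several tools are borrowed. The selection rule is the $\rho$-estimator of Baraud and Birgé (2018), and the candidates use binomial smoothing as in Bernstein copulas (Sancetta and Satchell, 2004). The functional is a weighted form of that of Mumford and Shah (1989). One step of Lemma A.1 adapts the comparison of $K$-functionals with moduli of smoothness in Ditzian and Totik (1987).

Section 2 defines the loss, the functional and the estimator. Section 3 gives the characterization, and Section 4 treats unknown and misspecified copulas. Section 5 concerns Gaussian copulas with small noise, and Section 6 concludes. All proofs are in the Appendix.

## 2 Theoretical Background

We observe $n\ge d+3$ independent copies of $(Y,\boldsymbol X)$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $a\wedge b=\min(a,b)$. Unless stated otherwise, the constant $A$ and those implicit in $\lesssim$ depend only on $d$.

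### 2.1 The loss and the effective number of parameters

The loss of estimated weights $\hat w(y,\boldsymbol x)\ge0$ is

$$L(\hat w)=\int\Big[1\wedge\int\Big(\sqrt{\hat w(y,\boldsymbol x)}-\sqrt{w(F_0(y),\boldsymbol F(\boldsymbol x))}\Big)^2dF_0(y)\Big]dP_{\boldsymbol X}(\boldsymbol x).$$

This is a truncated Hellinger loss for the conditional law of $Y$. It does not change under increasing transformations of the variables. Define

$$R_n(c)=\inf_{\hat w}\ \sup_{F_0,\dots,F_d}\mathbb E L(\hat w).$$

The supremum is over continuous margins, and the estimator may use $c$. With known margins the risk would be zero, so $R_n(c)$ isolates their cost.

Fixing the $j$th argument of $\sqrt c$ at $u$ gives a unit vector $s_j(u)\in L^2((0,1)^d)$, after modification on a null set. Thus $\|s_j(u)-s_j(u')\|$ is the Hellinger distance between two conditional laws of the other variables.

Let $s$ be such a curve. A *segmentation* consists of knots $0=t_0<\dots<t_K=1$ and an $L^2$-valued function $g$ that is locally absolutely continuous between consecutive knots. With $r(u)$ the distance from $u$ to the nearest knot, its energy is

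$$\mathcal E=\int_0^1r(u)\|g'(u)\|^2du+n\int_0^1\|s(u)-g(u)\|^2du.$$

Projection onto the unit ball does not increase $\mathcal E$, so we always take $\|g\|\le1$. Taking infima over segmentations, set

$$M_n(s)=\inf\{K+\mathcal E\},\qquad M_n^*(s)=\inf\{K+(K-1)\log(1+n/K)+\mathcal E\}.$$

Let $M_n(c)=\sum_{j=0}^dM_n(s_j)$, and define $M_n^*(c)$ and $M_n(c_{\boldsymbol X})$ in the same way. We have $1\le M_n(s)\le n+1$. Since $x\log(1+n/x)$ increases with $x$,

$$M_n^*(c)\lesssim M_n(c)\log\{e+n/M_n(c)\}.\tag{1}$$

The formula has a simple interpretation. Each interior knot introduces one unknown, the number of observations below it. Once these counts are known, ranks locate a point $u$ to within about $\sqrt{r(u)/n}$. The energy measures the harm done by this remaining uncertainty.

### 2.2 The estimator

Let $\mathcal C$ be a countable family of copula densities, with weights satisfying $\sum_{c'\in\mathcal C}e^{-\Delta(c')}\le1$. For each $c'$ and $j$, fix a segmentation of its $j$th curve that attains $M_n^*$ within a factor two. Take $d+3$ disjoint blocks of $N=\lfloor n/(d+3)\rfloor$ observations, numbered $0,\dots,d+2$.

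**Step 1: ranks.** For $0\le j\le d$, let $V_j(z)$ count the observations in block $j$ whose $j$th coordinate is at most $z$. This maps $(y,\boldsymbol x)$ to $V(y,\boldsymbol x)\in\{0,\dots,N\}^{d+1}$. Let $\hat p$ be the empirical law of $V$ in block $d+1$.

**Step 2: candidates.** A candidate $a$ consists of some $c'\in\mathcal C$ and, for each $j$, nonnegative integer counts $T_1,\dots,T_K$ with sum $N$, one for each interval of the $j$th segmentation. For $u\in(t_{l-1},t_l)$, let $k_{a,j}(u,\cdot)$ be the law of

$$T_1+\dots+T_{l-1}+\operatorname{Bin}\Big(T_l,\frac{u-t_{l-1}}{t_l-t_{l-1}}\Big).$$

Put $\mu_{a,j}(v)=\int k_{a,j}(u,v)\,du>0$ and

$$p_a(v)=\int c'(u)\prod_{j=0}^dk_{a,j}(u_j,v_j)\,du,\qquad w_a(v)=\frac{p_a(v)}{\mu_{a,0}(v_0)\,p_{a,\boldsymbol X}(v_{\boldsymbol X})}.$$

Here $p_{a,\boldsymbol X}$ is the marginal law of $v_{\boldsymbol X}=(v_1,\dots,v_d)$, and $w_a=1$ where it vanishes. Let $\Delta_a$ be $\Delta(c')$ plus the logarithm of the number of candidates with copula $c'$. Then $\sum_ae^{-\Delta_a}\le1$. A segmentation admits $\binom{N+K-1}{K-1}$ count vectors, so

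$$\Delta_a\lesssim\Delta(c')+M_n^*(c').\tag{2}$$

**Step 3: selection.** With $0/0=0$, define

$$\varphi_{ab}=\frac{\sqrt{p_b}-\sqrt{p_a}}{\sqrt{p_b}+\sqrt{p_a}},\qquad\Upsilon(a)=\sup_b\Big\{\hat p\varphi_{ab}+\frac{2A_0}{N}(\Delta_a-\Delta_b)\Big\}.$$

We write $p\varphi$ for the integral of $\varphi$ under $p$. The constant $A_0=A_0(d)$ is fixed in (11). Choose $\hat a$ with $\Upsilon(\hat a)\le\inf\Upsilon+1/N$, and put $\hat w=w_{\hat a}\circ V$.

**Step 4: weighted means.** With sums over block $d+2$, let

$$\hat F(y\mid\boldsymbol x)=\frac{\sum_i\hat w(Y_i,\boldsymbol x)I(Y_i\le y)}{\sum_i\hat w(Y_i,\boldsymbol x)},\qquad\hat m(\boldsymbol x)=\int y\,d\hat F(y\mid\boldsymbol x).$$

Equal weights are used if the denominator is zero.

## 3 Main Results

### 3.1 An arbitrary copula density

**Theorem 3.1** *There is a constant $A=A(d)$ such that, for every copula density $c$ and every $n\ge d+3$,*

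$$\frac{M_n(c)}A-M_n(c_{\boldsymbol X})\ \le\ nR_n(c)\ \le\ A\,M_n(c)\log\Big(e+\frac n{M_n(c)}\Big).$$

*Moreover $nR_n(c)\le AM_n^*(c)$.*

For a single covariate, or independent covariates, $M_n(c_{\boldsymbol X})=d$. The theorem then determines $1+nR_n(c)$ within a logarithmic factor, whatever the dependence of $Y$ on $\boldsymbol X$. It also gives an exact criterion for consistency. If $c$ varies with $n$ and $M_n(c_{\boldsymbol X})=o(n)$, then $R_n(c)\to0$ if and only if $M_n(c)=o(n)$.

### 3.2 Smooth and rough copulas

Suppose that each $s_j$ is locally absolutely continuous with $\int u(1-u)\|s_j'(u)\|^2du<\infty$. Taking $K=1$ and $g=s_j$ gives the classical rate $R_n(c)=O(1/n)$. Rougher copulas give other rates.

**Corollary 3.2** *Fix $c$, $\alpha\in(0,1)$ and $\Lambda<\infty$. Suppose that $\|s_j(u)-s_j(u')\|\le\Lambda|u-u'|^\alpha$ for all $j,u,u'$, and that $\|s_0(u)-s_0(u')\|\ge|u-u'|^\alpha/\Lambda$ on some open interval. Then for large $n$, with constants depending on $c$,*

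$$n^{-2\alpha/(1+\alpha)}\lesssim R_n(c)\lesssim n^{-2\alpha/(1+\alpha)}\log n.$$

The assumptions hold for $c(u_0,u_1)=f((u_0-u_1)\bmod1)$ with $f(t)\propto t^{2\alpha-1}(1-t)^2$. Hence every rate exponent in $(0,1)$ occurs for some completely known copula.

## 4 Consideration of Misspecification

We now allow the true copula density to be unknown and to lie outside $\mathcal C$. Let $\kappa(\boldsymbol x)=\sup_y|\hat F(y\mid\boldsymbol x)-P(Y\le y\mid\boldsymbol X=\boldsymbol x)|$. In the risks below, $\boldsymbol X$ is independent of the sample.

**Theorem 4.1** *For every copula density $c$ and all continuous margins, the estimator of Section 2.2 satisfies*

$$\mathbb EL(\hat w)+\mathbb E\kappa^2(\boldsymbol X)\ \le\ A\inf_{c'\in\mathcal C}\Big\{H^2(c,c')+\frac{M_n^*(c')+\Delta(c')}n\Big\}.$$

*If $Y$ takes values in an interval of length one, the same bound holds for $\mathbb E\{\hat m(\boldsymbol X)-m(\boldsymbol X)\}^2$.*

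The three terms are the costs of misspecification, of the margins and of choosing a copula. The family may contain grids in several parametric models or vine structures. The margins are charged only at the complexity of the approximating copula.

## 5 Gaussian Copulas with Small Noise

For a Gaussian copula with correlation matrix $\Sigma$, let $\Sigma_{\boldsymbol X}$ be the covariate block and $\boldsymbol\rho$ the vector of correlations with the response. The latent noise variance is $\sigma^2=1-\boldsymbol\rho^\top\Sigma_{\boldsymbol X}^{-1}\boldsymbol\rho$.

Fix $\lambda\in(0,1]$. Let $\mathcal G(\sigma)$ consist of the laws with such a copula, $\lambda_{\min}(\Sigma_{\boldsymbol X})\ge\lambda$, continuous margins and a 1-Lipschitz quantile function $F_0^{-1}$. For an estimator $\tilde m$, put

$$\mathcal R(\tilde m)=\mathbb E\big[\sigma^2\wedge\{\tilde m(\boldsymbol X)-m(\boldsymbol X)\}^2\big].$$

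Let $\hat F_j$ be the empirical margins multiplied by $n/(n+1)$, and let $\hat z_j(x_j)=\Phi^{-1}(\hat F_j(x_j))$. A *plug-in estimator* has the form $G(\boldsymbol b^\top\hat{\boldsymbol z}(\boldsymbol x))$ wherever $\hat{\boldsymbol z}$ is finite. Both the vector $\boldsymbol b$ and the nondecreasing function $G$ may depend on the data arbitrarily.

The ratio estimator of Noh et al. with these margins has this form for any fitted nonsingular Gaussian copula. Indeed, it depends on $\boldsymbol x$ only through the fitted index. Its derivative in that index is a positive multiple of a weighted covariance between the $Y_i$ and their normal scores, which is nonnegative.

**Theorem 5.1** *Let $1/n\le\sigma\le1/2$. The constants below depend only on $d$ and $\lambda$.*

*(a) We have*

$$\frac\sigma n\ \lesssim\ \inf_{\tilde m}\sup_{\mathcal G(\sigma)}\mathcal R(\tilde m)\ \lesssim\ \frac{\sigma\log^2n}n.$$

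*The lower bound holds even if $\Sigma$ is known.*

*(b) Let $d=2$, let the covariates be independent standard normal, let $Y$ be uniform on $(0,1)$, and let $\rho_1=\rho_2=\sqrt{(1-\sigma^2)/2}$. For $n$ larger than an absolute constant, every plug-in estimator satisfies*

$$\mathcal R(\tilde m)\gtrsim\sigma^2\wedge\frac1n.$$

Up to logarithms, about $1/\sigma$ observations bring the estimation error below the noise level. Plug-in estimators can need $1/\sigma^2$, and no improvement in estimating the copula parameter changes this. For $\sigma=n^{-1/2}$, the optimal error is about $n^{-3/4}$, against at least $n^{-1/2}$ for the plug-in.

## 6 Conclusion and Future Works

For fixed $d$, one functional describes the cost of unknown margins for smooth, rough and nearly degenerate copula densities. Three questions remain open here. The first is the logarithmic gap. The second is the exact risk when $M_n(c_{\boldsymbol X})$ is large and comparable to $M_n(c)$, where our lower bound can be vacuous. The third is computation, since the estimator compares a number of candidates that is exponential in the number of knots.

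## Appendix

We use the convexity of $H^2$, its contraction under Markov kernels, and two elementary inequalities. Since $p\le2(p\wedge q)+2(\sqrt p-\sqrt q)^2$,

$$p\ell\le2(p\wedge q)\ell+2H^2(p,q)\qquad(0\le\ell\le1).\tag{3}$$

For joint densities, the triangle inequality gives

$$\int H^2\{p(\cdot\mid x),q(\cdot\mid x)\}\,p_X(x)\,dx\le\{H(p,q)+H(p_X,q_X)\}^2\le4H^2(p,q).\tag{4}$$

### A dual description of $M_n$

For an open interval $I\subset(0,1)$, let $\Psi(I)$ be the set of absolutely continuous maps $\psi$ on $[0,1]$ that equal the identity outside $I$ and satisfy $|\psi'-1|\le1/2$ and $\int(\psi'-1)^2\le1/n$. Put

$$e_s(\psi)=n\int\|s\circ\psi-s\|^2,\qquad D(s;J)=\sup\sum_i\Big(1\wedge\sup_{\psi\in\Psi(I_i)}e_s(\psi)\Big).$$

The outer supremum is over finite families of disjoint open intervals $I_i\subset J$. Write $D(s)=D(s;(0,1))$.

**Lemma A.1** *With absolute constants, $D(s)\lesssim M_n(s)\lesssim1+D(s)$.*

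*Proof.* For the first inequality, fix a segmentation. At most $K-1$ of the $I_i$ contain a knot. Suppose that $I$ contains none, let $\psi\in\Psi(I)$, and let $r_I\le r$ be the distance to $\partial I$. For $u\in I$,

$$|\psi(u)-u|\le\sqrt{r_I(u)/n}\ \wedge\ r_I(u)/2.$$

If $t$ lies between $u$ and $\psi(u)$, it follows that $|u-t|\le|\psi(u)-u|\le\sqrt{2r(t)/n}$. Cauchy–Schwarz and Fubini give

$$n\int_I\|g\circ\psi-g\|^2\le4\int_Ir\|g'\|^2.$$

Also $\int_I\|(s-g)\circ\psi\|^2\le2\int_I\|s-g\|^2$. Summing over the intervals gives $D(s)\lesssim K+\mathcal E$.

For the second inequality we first prove a local claim: *if $D(s;J)\le1/2$, then some $g$ has bounded energy on $J$, with knots only at the ends of $J$.* If $|J|\le2/n$, take $g=0$. Otherwise define on $J^\circ=\{u\in J:r(u)\ge1/n\}$

$$\delta(u)=\frac1{15}\sqrt{r(u)/n},\qquad g(u)=\int_0^1s(u+t\delta(u))\,dt.$$

Extend $g$ continuously by constants to the two end pieces, at an energy cost of at most 8. Almost everywhere on $J^\circ$ we have $|\delta'|\le1$ and

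$$\delta g'=s(u+\delta)-s(u)+\delta'\{s(u+\delta)-g(u)\}.$$

Since $r=225n\delta^2$, the energy on $J^\circ$ is at most a constant times

$$\sup_{0\le t\le1}\ n\int_{J^\circ}\|s(u+t\delta(u))-s(u)\|^2du.\tag{5}$$

For $k\ge0$, let $\chi_k$ be the trapezoidal function of $r$ that equals one on $\{2^k\le nr\le2^{k+1}\}$ and vanishes outside $O_k=\{2^{k-1}<nr<2^{k+2}\}$. Then $|(\delta\chi_k)'|\le2^{-k/2}/3$, and each component $I$ of $O_k$ has length at most $2^{k+3}/n$. Hence the map $u+t\delta\chi_k$ on $I$, extended by the identity, belongs to $\Psi(I)$.

The sets $O_k$ are disjoint when $k$ runs through one residue class modulo 3, and the sets $\{\chi_k=1\}$ cover $J^\circ$. Since $D(s;J)\le1/2$, the truncation at one is inactive. So (5) is at most $3/2$, which proves the claim.

Now construct knots on the grid $\{i/n\}$, starting from $a=0$. Let $b>a$ be the first grid point with $D(s;(a,b))>1/2$, or $b=1$ if there is none. Apply the claim on $(a,b-1/n)$ if this interval is nonempty. Take $g=0$ on $(b-1/n,b)$, and continue from $b$. Each step adds at most two intervals and bounded energy. Since $D(s;\cdot)$ is superadditive, there are at most $2D(s)+1$ steps. ∎

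### Proof of Theorem 3.1

The upper bounds follow from (1) and Theorem 4.1 with $\mathcal C=\{c\}$ and $\Delta(c)=0$.

For the lower bound, fix $j$. Choose disjoint $I_i$ and $\psi_i\in\Psi(I_i)$ such that $e_i=e_{s_j}(\psi_i)\le1$ and $\sum e_i\ge D(s_j)/2$. This is possible because $e_{s_j}$ is continuous along the segment from the identity to any $\psi\in\Psi(I)$. Continuity follows by approximating $s_j$ in $L^2$ by continuous curves, since the composition operators are uniformly bounded.

For a binary vector $\xi$, let $F_j$ equal $\psi_i$ on those $I_i$ with $\xi_i=1$, and the identity elsewhere on $[0,1]$. Let the other margins be uniform. If two vectors differ only at $i$, the corresponding laws of one observation satisfy

$$H^2=\int\big\|\sqrt{\psi_i'}\,(s_j\circ\psi_i)-s_j\big\|^2\le2\int(\sqrt{\psi_i'}-1)^2+\frac{2e_i}n\le\frac4n.$$

Their $n$-fold products have Hellinger affinity at least $(1-2/n)^n\ge1/16$. We may therefore apply Assouad's argument (Tsybakov, 2009, Section 2.7.2) in the following form. If the loss is at least $\sum_iL_i(\xi_i)$, where $L_i\ge0$ and $L_i(0)+L_i(1)\ge\omega_i$ for every estimate, then the maximal risk is $\gtrsim\sum_i\omega_i$.

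*The case $j=0$.* Write $w_\xi(y,\boldsymbol x)=w(F_0(y),\boldsymbol x)$. As $F_0'\ge1/2$, every $\sqrt{w_\xi(\cdot,\boldsymbol x)}$ lies in the ball of radius $\sqrt2$ in $L^2(0,1)$. Let $\theta(\cdot,\boldsymbol x)$ be the projection of $\sqrt{\hat w(\cdot,\boldsymbol x)}$ onto this ball, or zero if $\hat w(\cdot,\boldsymbol x)$ is not integrable. Squared distances within the ball are at most 8, so

$$L(\hat w)\ge\frac18\iint(\theta-\sqrt{w_\xi})^2c_{\boldsymbol X}\,dy\,d\boldsymbol x.$$

Splitting the integral over $y\in I_i$ gives $\omega_i=e_i/(16n)$. Hence

$$nR_n(c)\gtrsim D(s_0).\tag{6}$$

*The case $j\ge1$.* Let $L_i$ be the part of the loss with $x_j\in I_i$. On this slab, let $\boldsymbol x'$ be $\boldsymbol x$ with $x_j$ replaced by $\psi_i(x_j)$. Put $q=c_{\boldsymbol X}(\boldsymbol x)$, $q'=c_{\boldsymbol X}(\boldsymbol x')$ and $h=H\{w(\cdot,\boldsymbol x),w(\cdot,\boldsymbol x')\}\le\sqrt2$. By the triangle inequality and $\psi_i'\ge1/2$,

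$$L_i(0)+L_i(1)\ge\frac18\int_{x_j\in I_i}(q\wedge q')h^2\,d\boldsymbol x.$$

Moreover,

$$\begin{aligned}\int\big(\sqrt{c(y,\boldsymbol x)}-\sqrt{c(y,\boldsymbol x')}\big)^2dy&=(\sqrt q-\sqrt{q'})^2+\sqrt{qq'}\,h^2\\&\le2(\sqrt q-\sqrt{q'})^2+\tfrac32(q\wedge q')h^2.\end{aligned}$$

Let $s_{\boldsymbol X,j}$ be the $j$th curve of $c_{\boldsymbol X}$, and put $\bar e_i=e_{s_{\boldsymbol X,j}}(\psi_i)$. The equality shows that $\bar e_i\le e_i\le1$, so $\sum\bar e_i\le D(s_{\boldsymbol X,j})$. The inequality shows that we may take $\omega_i=(e_i-2\bar e_i)_+/(12n)$. Hence

$$D(s_j)\lesssim nR_n(c)+D(s_{\boldsymbol X,j}).$$

Summing over $j$ and using (6), Lemma A.1 and $M_n(c_{\boldsymbol X})\ge1$, we obtain $M_n(c)\lesssim nR_n(c)+M_n(c_{\boldsymbol X})$. ∎

### Two tools for the upper bound

**Lemma A.2** *Fix a segmentation of $s$. Let $U,S_1,\dots,S_N$ be independent uniform variables. Let $T$ be the vector of interval counts of the $S_i$, and let $V=\#\{i:S_i\le U\}$. Let $\mu^T$ be the law of $V$ given $T$, and $\nu$ the uniform law on $\{0,\dots,N\}$. Then*

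$$\mathbb E\operatorname{Var}\{s(U)\mid V,T\}\lesssim\frac{K+\mathcal E}N,\qquad\mathbb EH^2(\mu^T,\nu)\lesssim\frac KN.$$

*Here the variance of a vector is its mean squared distance from its mean.*

*Proof.* The pair $(V,T)$ determines the interval $J=(a,b)$ containing $U$, unless no $S_i$ separates $U$ from some interior knot. This exceptional event is determined by $(V,T)$ and has probability at most $2K/N$. The conditional variance on it is at most one.

Given $(V,T,J)$, the variable $(U-a)/|J|$ has a Beta law whose parameters sum to $T_J+2$. For $B\sim\operatorname{Beta}(\alpha,\beta)$, the weighted Poincaré inequality (Cacoullos and Papathanasiou, 1985) states that

$$\operatorname{Var}h(B)\le\frac{\mathbb E\{B(1-B)h'(B)^2\}}{\alpha+\beta}.$$

Apply it to each coordinate of $g$ in an orthonormal basis. Since $(u-a)(b-u)\le|J|r(u)$ and $\mathbb E(T_J+2)^{-1}\le(N|J|)^{-1}$,

$$\mathbb E\operatorname{Var}\{s(U)\mid V,T,J\}\le2\int\|s-g\|^2+\frac2N\int r\|g'\|^2.$$

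This proves the first bound.

Each $J$ contributes mass $|J|/(T_J+1)$ to $T_J+1$ consecutive values of $V$. These ranges become disjoint when the first value of each is dropped. The affinity of $\mu^T$ and $\nu$ is therefore at least

$$\sum_JT_J\sqrt{\frac{|J|}{(T_J+1)(N+1)}}.$$

Size-biasing the binomial law and applying Jensen's inequality give

$$\mathbb E\frac{T_J}{\sqrt{T_J+1}}\ge\frac{N|J|}{\sqrt{N|J|+2}}\ge\sqrt{N|J|}\Big(1-\frac1{N|J|}\Big).$$

The expected affinity is thus at least $\sqrt{N/(N+1)}\,(1-K/N)$, which proves the second bound. ∎

Given the reference blocks, the margins of $V$ are uniform spacings, whose relative fluctuations are of order one. The law of $V$ is therefore typically far from the relevant candidate in Hellinger distance, and the standard theory of $\rho$-estimation gives no useful bound. We compare the two laws on individual test functions instead.

For $|\varphi|\le1$, write $p\sim_\eta q$ *at* $\varphi$ if

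$$|pf-qf|\le\sqrt{\eta(p\varphi^2+q\varphi^2)}+\eta\qquad\text{for }f\in\{\varphi,\varphi^2\}.$$

This implies

$$q\varphi^2\le3p\varphi^2+3\eta,\qquad|p\varphi-q\varphi|\le2\sqrt{\eta\,p\varphi^2}+3\eta.\tag{7}$$

By the first inequality, the relation is transitive up to an absolute factor in $\eta$.

**Lemma A.3** *Fix $|\varphi|\le1$ and $t\ge0$, and let $\eta=A(1+t)/N$ with $A$ large enough. The following hold at $\varphi$.*

1. *Any two laws satisfy $p\sim_{2H^2(p,q)}q$.*
2. *The empirical law $\hat p$ of $N$ independent draws from $p$ satisfies $\hat p\sim_\eta p$ with probability at least $1-4e^{-t}$.*
3. *If $\mu$ is the vector of spacings of $N$ independent uniform variables and $\Gamma$ is a fixed Markov kernel, then $\mu\otimes\Gamma\sim_\eta\nu\otimes\Gamma$ with probability at least $1-4e^{-t}$.*

*Proof.* Part 1 is Cauchy–Schwarz, and part 2 is Bernstein's inequality.

For part 3, let $h(v)$ be the $\Gamma(v,\cdot)$-mean of $f(v,\cdot)$, and put $\bar h=h-\nu h$. Then $\nu h^2\le(\nu\otimes\Gamma)\varphi^2$. Write $\mu(v)=E_v/\sum_{v'}E_{v'}$ with independent standard exponential variables, whose sum is independent of $\mu$. For $|\tau|\le1/4$, Jensen's inequality gives

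$$\mathbb Ee^{\tau(N+1)\mu\bar h}\le\mathbb Ee^{\tau\sum_vE_v\bar h(v)}=\prod_v\{1-\tau\bar h(v)\}^{-1}\le e^{\tau^2(N+1)\nu h^2}.$$

Chernoff's bound finishes the proof. ∎

### Proof of Theorem 4.1

By invariance, we may take all margins uniform when bounding $L$ and $\kappa$. Let $S^j$ be the $j$th coordinates of block $j$, and let $\mu_j^S$ be their spacings. The samples $S^0,\dots,S^d$ are independent. Let $p^S$ be the law of $V(Y,\boldsymbol X)$ given these samples.

Fix $c'\in\mathcal C$ with weight function $w'$. In this proof $s_j$ denotes the $j$th curve of $c'$.

**Step 1: comparison with a candidate.** Let $a$ be any candidate with copula $c'$. Draw $U$ from $c'$. Define $q_j$ as the law obtained by applying the kernel $k_{a,i}$ to $U_i$ for $i<j$, and the rank map $V_i$ to $U_i$ for $i\ge j$. Then $H(p^S,q_0)\le H(c,c')$ and $q_{d+1}=p_a$.

Disintegrate $q_{j+1}=\mu_{a,j}\otimes\Gamma_j$ with respect to coordinate $j$. For fixed $a$, the kernel $\Gamma_j$ does not depend on $S^j$. We pass from $q_j$ to $q_{j+1}$ along the chain

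$$q_j,\qquad\mu_j^S\otimes\Gamma_j,\qquad\nu\otimes\Gamma_j,\qquad\mu_{a,j}\otimes\Gamma_j.\tag{8}$$

The second link is covered by Lemma A.3(3). The third has Hellinger distance $H(\nu,\mu_{a,j})$.

In the first link, both laws are generated from a uniform $U_j$ and its rank $v=V_j(U_j)$. In $q_j$, the other latent coordinates are drawn from $c'$ given $U_j$. In $\mu_j^S\otimes\Gamma_j$, they are drawn from $c'$ given a new point with density $k_{a,j}(\cdot,v)/\mu_{a,j}(v)$. By convexity and contraction, the squared Hellinger distance is at most

$$\beta_j=\iint\|s_j(u)-s_j(u')\|^2\,\frac{k_{a,j}(u',V_j(u))}{\mu_{a,j}(V_j(u))}\,du'\,du.$$

**Step 2: a simultaneous event.** For candidates $a,b$, put $\pi=p_{a,\boldsymbol X}\wedge p_{b,\boldsymbol X}$ and

$$\ell_{ab}(v_{\boldsymbol X})=1\wedge\sum_{v_0}\mu_0^S(v_0)(\sqrt{w_a}-\sqrt{w_b})^2,\qquad h_{ab}(v_0)=\sum_{v_{\boldsymbol X}}\pi(v_{\boldsymbol X})(\sqrt{w_a}-\sqrt{w_b})^2.$$

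Every candidate satisfies $\sum_{v_{\boldsymbol X}}p_{a,\boldsymbol X}w_a=1$, so $h_{ab}\le2$. For each pair with $a$ as in Step 1, apply Lemma A.3 with $t+\Delta_a+\Delta_b$ in place of $t$, in three ways.

- At $\varphi_{ab}$, use part 2 for $\hat p$ and part 3 for each middle link of (8).
- At $\sqrt{\ell_{ab}}$, use part 3 for the middle links with $j\ge1$, conditionally on the other reference samples. The link $j=0$ is not needed, because $q_0$ and $q_1$ have the same $v_{\boldsymbol X}$-margin.
- At $\sqrt{h_{ab}/2}$, use part 3 to compare $\mu_0^S$ with $\nu$.

By a union bound, all these comparisons hold together with probability at least $1-Ae^{-t}$. Since the event covers every count vector, we may now let $a$ be the candidate with the *true* counts $T$ of $S^0,\dots,S^d$. Put

$$\varepsilon_0=H^2(c,c')+\sum_j\{\beta_j+H^2(\mu_{a,j},\nu)\}+\frac{1+\Delta_a}N,\qquad\varepsilon=\varepsilon_0+\frac tN,$$

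and $\eta_b=A(\varepsilon+\Delta_b/N)$. On this event, Lemma A.3(1), transitivity and (7) give, for every $b$,

$$\hat p\sim_{\eta_b}p_a\text{ at }\varphi_{ab},\qquad p^S\ell_{ab}\lesssim p_a\ell_{ab}+\eta_b,\qquad\mu_0^Sh_{ab}\lesssim\mu_{a,0}h_{ab}+\eta_b.\tag{9}$$

Given $T$, the rank $V_j(u)$ has law $k_{a,j}(u,\cdot)$. Hence $\mathbb E\beta_j$ is twice the expected conditional variance in Lemma A.2. That lemma and (2) yield

$$\mathbb E\varepsilon_0\lesssim B:=H^2(c,c')+\frac{M_n^*(c')+\Delta(c')}n.\tag{10}$$

**Step 3: selection.** For $x,y\ge0$ we have $x^2(y-x)/(x+y)\le x(y-x)/2$. Taking $x=\sqrt{p_a}$ and $y=\sqrt{p_b}$ gives $p_a\varphi_{ab}\le-H^2(p_a,p_b)/4$. Also $p_a\varphi_{ab}^2\le H^2(p_a,p_b)$. By (7) and (9), there is $A_0=A_0(d)$ such that

$$\hat p\varphi_{ab}\le-\tfrac18H^2(p_a,p_b)+A_0(\varepsilon+\Delta_b/N)\qquad\text{for all }b.\tag{11}$$

Nothing so far involves $\Upsilon$, so we may use this $A_0$ in its definition. Then $\Upsilon(a)\le3A_0\varepsilon$. Since $\varphi_{\hat aa}=-\varphi_{a\hat a}$,

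$$\Upsilon(\hat a)\ge\tfrac18H^2(p_a,p_{\hat a})+A_0\Delta_{\hat a}/N-3A_0\varepsilon.$$

Consequently,

$$H^2(p_a,p_{\hat a})+\eta_{\hat a}\lesssim\varepsilon.\tag{12}$$

**Step 4: from laws to weights.** Take $b=\hat a$, $H=H(p_a,p_b)$ and $\pi_0=\mu_{a,0}\wedge\mu_{b,0}$. Using (9), (3) and (12) in turn, we get

$$p^S\ell_{ab}\lesssim\pi\ell_{ab}+\varepsilon\le\mu_0^Sh_{ab}+\varepsilon\lesssim\pi_0h_{ab}+\varepsilon.$$

The inequality $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$ gives

$$\big\|\sqrt{p_a}-\sqrt{\pi_0\pi w_a}\big\|_2\le H(\mu_{a,0},\mu_{b,0})+H(p_{a,\boldsymbol X},p_{b,\boldsymbol X})\le2H.$$

The same holds for $b$, so $\pi_0h_{ab}\le25H^2$. Thus $p^S\ell_{a\hat a}\lesssim\varepsilon_0+t/N$ with probability at least $1-Ae^{-t}$. Integrating in $t$ and using (10) gives $\mathbb E\,p^S\ell_{a\hat a}\lesssim B$.

**Step 5: approximation.** The triangle inequality, (3) and (4) give

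$$L(\hat w)\lesssim p^S\ell_{a\hat a}+H^2(c,c')+\int\big(\sqrt{w_a(V(u))}-\sqrt{w'(u)}\big)^2c'_{\boldsymbol X}(u_{\boldsymbol X})\,du.$$

Given $T$, let $Q$ be the law under which the pairs $(U_j,V_j)$ are independent with laws $k_{a,j}(u,v)\,du$. Both $c'(U)$ and $\bar c(V)=\mathbb E_Q\{c'(U)\mid V\}$ are probability densities with respect to $Q$. Their conditional densities for the pair $j=0$ are $w'(U)$ and $w_a(V)$. By (4), the conditional expectation of the last integral given $T$ is at most

$$4\,\mathbb E_Q\big(\sqrt{c'(U)}-\sqrt{\bar c(V)}\big)^2\le8\,\mathbb E_Q\operatorname{Var}\big\{\sqrt{c'(U)}\mid V\big\}\le8\sum_j\mathbb E_Q\operatorname{Var}\{s_j(U_j)\mid V_j\}.$$

The first inequality uses the convexity of $y\mapsto(\sqrt x-\sqrt y)^2$. The second is the Efron–Stein inequality, since the $U_j$ are independent given $V$. Lemma A.2 now gives $\mathbb EL(\hat w)\lesssim B$.

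**Step 6: the conditional distribution function.** Take the segmentation of $s_0$ and put $\gamma(u,\boldsymbol x)=g(u)(\boldsymbol x)/\sqrt{c'_{\boldsymbol X}(\boldsymbol x)}$, or zero where the denominator vanishes. By Fubini, $\gamma$ has a version that is locally absolutely continuous in $u$ between knots for almost every $\boldsymbol x$.

Fix $\boldsymbol x$ and condition on the first $d+2$ blocks. With norms taken in $u$, let $\ell=\|\sqrt{\hat w}-\sqrt w\|_2^2$ and $\ell'=\|\gamma-\sqrt w\|_2^2$. Suppose that $\ell'\le1$, so that $\|\gamma\|_2\le2$. Writing $P_N$ for the average over the last block, set

$$\zeta=P_N(\sqrt{\hat w}-\gamma)^2,\qquad\xi=\sup_y\Big|P_N\{\gamma^2I(\cdot\le y)\}-\int_0^y\gamma^2\Big|.$$

Then $\mathbb E\zeta\le2\ell+2\ell'$. Symmetrization and Doob's inequality give $\mathbb E\xi^2\lesssim\|\gamma\|_4^4/N$. By Cauchy–Schwarz,

$$\sup_y\Big|P_N\{\hat wI(\cdot\le y)\}-\int_0^yw\Big|\le\zeta+2\sqrt{\zeta(4+\xi)}+\xi+3\sqrt{\ell'}.$$

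Normalizing the weights at most doubles this error, and $\kappa\le1$. Hence, whether or not $\ell'\le1$,

$$\mathbb E\kappa^2(\boldsymbol x)\lesssim(1\wedge\ell)+(1\wedge\ell')+I(\|\gamma\|_2\le2)\,(1\wedge\|\gamma\|_4^4/N).\tag{13}$$

The first term integrates to $L(\hat w)$. The second integrates to $O(B)$ by (3), (4) and $\int\|s_0-g\|^2\le\mathcal E/n$.

For the third term, use Ladyzhenskaya's inequality $\|G\|_4^4\lesssim\|G\|_2^2\|G\|_{H^1}^2$ on the unit disc. For an interval $J=(t_{l-1},t_l)$, apply it to $G(z)=\gamma(t_{l-1}+|J||z|^2/2)$ and to its counterpart at the right end. The origin is removable for $H^1$. The result is

$$\int_J\gamma^4\lesssim\Big(\int_J\gamma^2\Big)\Big(\frac1{|J|}\int_J\gamma^2+\int_Jr\,(\partial_u\gamma)^2\Big).$$

When $\|\gamma\|_2\le2$, the first factor is at most 4. Since $\|g\|\le1$, the sum over $J$ of the second factors has $c'_{\boldsymbol X}$-integral at most $K+\mathcal E$. By (3), the third term of (13) also integrates to $O(B)$ under $c_{\boldsymbol X}$.

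Thus $\mathbb E\kappa^2(\boldsymbol X)\lesssim B$. Finally, $|\hat m-m|\le\kappa$ when the range of $Y$ has length one. ∎

### Proof of Corollary 3.2

Let $\delta=n^{-1/(1+\alpha)}$. Extend $s_j$ by a constant beyond 1, and let $g(u)$ be its average over $(u,u+\delta)$. Then $\|s_j-g\|\lesssim\delta^\alpha$ and $\|g'\|\lesssim\delta^{\alpha-1}$. With $K=\lceil\delta^{\alpha-1}\rceil$ equal intervals,

$$M_n(s_j)\lesssim K+\delta^{2\alpha-2}/K+n\delta^{2\alpha}\lesssim n^{(1-\alpha)/(1+\alpha)}.$$

Theorem 3.1 gives the upper bound.

For the lower bound, pack the interval in the assumption with intervals $I$ of length $6n\delta^2$. On each, add to the identity a trapezoid that equals $\delta$ on the middle third. The resulting map $\psi$ lies in $\Psi(I)$, and $e_{s_0}(\psi)\gtrsim n^2\delta^{2+2\alpha}=1$. Hence $D(s_0)\gtrsim1/(n\delta^2)$, and (6) applies. ∎

In the example after the corollary, $\|s_j(u+t)-s_j(u)\|$ is the $L^2$ distance between $\sqrt f$ and its circular shift by $t$. For small $t>0$, points within $2t$ of the singularity contribute an amount of order $t^{2\alpha}$ to its square. The remaining points contribute $O(t^2\int_t^1v^{2\alpha-3}dv)=O(t^{2\alpha})$.

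### Proof of Theorem 5.1

Put $\boldsymbol\beta=\Sigma_{\boldsymbol X}^{-1}\boldsymbol\rho$ and $\Omega=\Sigma^{-1}$. Then $\Omega_{00}=\sigma^{-2}$ and $\Omega_{jj}=(\Sigma_{\boldsymbol X}^{-1})_{jj}+\beta_j^2/\sigma^2\lesssim\sigma^{-2}$. The Hellinger distance between shifted Gaussian laws gives

$$\|s_j(\Phi(z))-s_j(\Phi(z'))\|^2=2-2e^{-(\Omega_{jj}-1)(z-z')^2/8}\lesssim(z-z')^2/\sigma^2.\tag{14}$$

**Upper bound in (a).** Let $h=\sigma\sqrt{\log n}$ and place knots at $\Phi(kh)$ for $|k|\le\lceil\sqrt2/\sigma\rceil$. Take $g=0$ on the two outer intervals, which have length at most $1/n$, and $g=s_j$ elsewhere.

On an inner interval, measuring the distance to the knot farther from $1/2$ gives $r(\Phi(z))\le h\Phi'(z)$. By (14), its energy is $O(h^2/\sigma^2)=O(\log n)$. Thus $M_n^*(c)\lesssim\sigma^{-1}\log n$.

Let $\mathcal C$ correspond to an $n^{-3}$-net of the admissible matrices in Frobenius norm, with equal weights $\Delta\lesssim\log n$. For the nearest net point, $H(c,c')\lesssim\|\Omega\|\,\|\Sigma-\Sigma'\|_F\lesssim1/n$. Theorem 4.1 gives

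$$\mathbb E\kappa^2(\boldsymbol X)\lesssim\frac{\log n}{n\sigma}.$$

Given $\boldsymbol X=\boldsymbol x$, the response is a nondecreasing $\sigma$-Lipschitz function of a standard normal variable $Z$. Let $q$ be its median, and let $\hat q$ be a median of $\hat F(\cdot\mid\boldsymbol x)$. If $\kappa\le1/4$, then $|\hat q-q|\le\sigma$, because $\Phi(-1)<1/4$.

Put $\tau=\sigma(1+\sqrt{2\log n})$. Let $\tilde m(\boldsymbol x)$ be the mean under $\hat F(\cdot\mid\boldsymbol x)$ of the response clipped to $[\hat q-\tau,\hat q+\tau]$. When $\kappa\le1/4$,

$$|\tilde m-m|\le2\tau\kappa+\sigma\,\mathbb E\big(|Z|-\sqrt{2\log n}\big)_+\lesssim\sigma\kappa\sqrt{\log n}+\sigma/n.$$

When $\kappa>1/4$, the truncated loss is at most $16\sigma^2\kappa^2$. Taking expectations proves the upper bound.

**Lower bound in (a).** Fix an admissible $\Sigma$ and let $Y$ be uniform. With $z_j=\Phi^{-1}(F_j(x_j))$,

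$$m(\boldsymbol x)=\Phi\big(\boldsymbol\beta^\top\boldsymbol z/\sqrt{1+\sigma^2}\big).\tag{15}$$

Since $\boldsymbol\beta^\top\Sigma_{\boldsymbol X}\boldsymbol\beta\ge3/4$, some $j$ has $|\beta_j|\ge1/(2d)$. Place $\lfloor1/\sigma\rfloor$ disjoint intervals $I_i$ of length $\sigma/2$ in $(1/4,3/4)$. Let $\psi_i$ be the identity plus a trapezoid that equals $\delta=\delta_0\sqrt{\sigma/n}$ on the middle third of $I_i$. For a small constant $\delta_0$, we have $\delta\le\sigma$ and $\psi_i\in\Psi(I_i)$, and (14) gives $e_{s_j}(\psi_i)\le1$.

Use these maps in the hypercube from the proof of Theorem 3.1. Consider the points with $x_j$ in the middle third of $I_i$ and all other covariates in $(1/4,3/4)$. There the two design densities are bounded below, and by (15) the two regression functions differ by $\gtrsim\delta$. Hence $\omega_i\gtrsim\sigma\delta^2$, and the maximal risk is $\gtrsim\delta^2\gtrsim\sigma/n$.

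**Part (b).** Put $\epsilon=n^{-1/2}$. By Donsker's theorem and the delta method, the processes $\{\hat z_j(x)-x\}/\epsilon$ on $[-5,5]$ converge to $B_j(\Phi(x))/\Phi'(x)$, where $B_1,B_2$ are independent Brownian bridges. These limits have full support in $C[-5,5]$. For large $n$, the event

$$\sup_{|x|\le5}|\hat z_1(x)-x-\epsilon x^2|<\epsilon/10,\qquad\sup_{|x|\le5}|\hat z_2(x)-x|<\epsilon/10$$

therefore has probability bounded below. This probability does not depend on $\sigma$. We work on this event.

Consider three displacements and three boxes:

$$\begin{aligned}\boldsymbol d_1&=(1,-1+\epsilon),&Q_1&=[-3,-2]\times[0,1],\\ \boldsymbol d_2&=(-1,1+\epsilon),&Q_2&=[2,3]\times[0,1],\\ \boldsymbol d_3&=(1,1),&Q_3&=[0,1]^2.\end{aligned}$$

By (15), $m(\boldsymbol x+\boldsymbol d_k)-m(\boldsymbol x)\gtrsim\epsilon$ on $Q_k$.

Choose any $\boldsymbol x_k\in Q_k$ and put $\hat{\boldsymbol d}_k=\hat{\boldsymbol z}(\boldsymbol x_k+\boldsymbol d_k)-\hat{\boldsymbol z}(\boldsymbol x_k)=\boldsymbol d_k+O(\epsilon)$. The coordinate sums of $\hat{\boldsymbol d}_1$ and $\hat{\boldsymbol d}_2$ are at most $-1.6\epsilon$. For large $n$, these two vectors lie on opposite sides of the line spanned by $\hat{\boldsymbol d}_3$. The segment joining them meets that line at a point with negative coordinate sum, hence at a negative multiple of $\hat{\boldsymbol d}_3$. So zero lies in the convex hull of the three vectors, and no $\boldsymbol b$ has a positive inner product with all of them.

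The points $\boldsymbol x_k$ were arbitrary. Hence for some $k$,

$$\boldsymbol b^\top\hat{\boldsymbol z}(\boldsymbol x+\boldsymbol d_k)\le\boldsymbol b^\top\hat{\boldsymbol z}(\boldsymbol x)\qquad\text{for all }\boldsymbol x\in Q_k.$$

Since $G$ is nondecreasing, $\tilde m(\boldsymbol x+\boldsymbol d_k)\le\tilde m(\boldsymbol x)$ on $Q_k$. For every $\boldsymbol x\in Q_k$, the error is then $\gtrsim\epsilon$ at $\boldsymbol x$ or at $\boldsymbol x+\boldsymbol d_k$. The set of points with such an error has standard normal probability bounded below, which gives $\mathcal R(\tilde m)\gtrsim\sigma^2\wedge n^{-1}$. ∎
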